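# Coresets for Data Discretization and Periodic Wave Fitting: The Exact Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting a wave or a uniform grid to a set $P\subseteq[N]$ means choosing a frequency $\omega$ and a phase $\tau$ that make $\sum_{p\in P}\varphi(\omega p+\tau)$ small, for a periodic loss $\varphi$. Coresets of polylogarithmic size are known for the squared sine. We determine the optimal size for general losses. For every piecewise analytic loss with finitely many zeros it is $N^{\alpha+o(1)}$, where $\alpha$ is the maximum of
$$\Big(\frac1k+\frac{k+2a}{a-b}\Big)^{-1}$$
over the integers $k\ge1$ and the zeros whose two one-sided orders $a>b$ differ. If there is no such zero, then $\alpha=0$. Thus rounding to the nearest grid point has polylogarithmic coresets, while rounding down needs $N^{1/4+o(1)}$ points for the absolute error and $N^{2/7+o(1)}$ for the squared error. For the square wave and the rectified sine the answer is $N^{1/2+o(1)}$. The lower bounds hold for arbitrary data structures and every constant approximation factor.

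## 1 INTRODUCTION AND MOTIVATION

**Wave fitting.** Let $P\subseteq[N]=\{1,\dots,N\}$ be a set of measurements, such as the times of a recurring event. To look for a period, one fixes a loss $\varphi\ge0$ of period $1$ and minimizes
$$\mathrm{cost}(P,\theta)=\sum_{p\in P}\varphi(\theta(p)),\qquad \theta(x)=\omega x+\tau,\tag{1}$$
over real $\omega,\tau$, possibly under constraints or with a regularizer. We call $\theta$ a *query*.

**Data discretization.** Suppose that $P$ is rounded to a grid with spacing $s$ and offset $o$. Put $\theta(x)=(x-o)/s$. Up to the factor $s$, the total error is (1), and the loss depends on the rounding rule. Rounding to the nearest point gives $\|x\|$, the distance from $x$ to $\mathbb Z$. Rounding down gives the fractional part $\{x\}$. Ignoring errors below a tolerance $t$ gives $\max(0,\|x\|-t)$.

Maalouf, Tukan, Price, Kane and Feldman (2022) showed that for the squared sine, with frequencies $c/N$ and no phase, a weighted subset of polylogarithmic size approximates every cost. They proposed this as a first step toward coresets for cyclic costs in general. We ask which periodic losses have small coresets, and how large coresets must be for the others.

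### 1.1 Coresets

A coreset is a weighted subset that preserves the cost of every query up to a factor $1\pm\varepsilon$. It can therefore replace the data under any constraint or regularizer.

**The squared sine.** The costs studied by Maalouf et al. are, up to scaling, Laplacian eigenvalues of a Cayley graph of $\mathbb Z_N$. Polylogarithmic Cayley sparsifiers are now known for every group (Hsieh et al., 2026; Basu, Kothari, Liu and Meka, 2026). Basu, Kothari, Meka and Tudose (2026) obtained size $O(\varepsilon^{-2}\log N)$ for abelian groups, which is optimal in $N$. These proofs use the spectral form of the cost and do not apply to a general loss.

**Sensitivity sampling framework.** Our upper bounds use importance sampling (Braverman et al., 2016). The main task is to bound the size of a set in which each point dominates the cost of some query. This is a real-valued version of the non-redundancy studied by Brakensiek and Guruswami (2025). Maalouf et al. use a related reduction to independent sets.

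**Convexity.** The largest such sets turn out to be projections of lattice points in convex position. The same is true of non-averaging subsets of $[N]$, whose maximum size is $N^{1/4+o(1)}$ by a construction of Bosznay (1989) and a theorem of Pham and Zakharov (2024). Their work is the closest to ours in method. We also lift to a lattice of bounded dimension and pass to regular subsets. In our problem the supporting hyperplanes must come from queries, and this constraint changes the exponents.

### 1.2 Our Contribution

For the class of *tame* losses (Definition 1), we prove the following in Theorem 4.

(i) Coresets of size $N^{o(1)}$ exist if and only if the loss vanishes to the same order on both sides of every zero.

(ii) We find the exact exponent when the zero set is finite, and when it is one arc of length at most $1/2$.

(iii) For all remaining losses the exponent lies between $1/2$ and $3/5$. We do not close this gap.

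| Task | Loss | Optimal coreset size |
|---|---|---|
| Rounding to nearest | $\Vert x\Vert^a$ | at most polylogarithmic |
| Rounding down, absolute error | $\{x\}$ | $N^{1/4+o(1)}$ |
| Rounding down, squared error | $\{x\}^2$ | $N^{2/7+o(1)}$ |
| Rounding down, cubed error | $\{x\}^3$ | $N^{6/19+o(1)}$ |
| Tolerance $0<t\le1/4$ | $\max(0,\Vert x\Vert-t)$ | $N^{1/2+o(1)}$ |
| Rectified sine | $\max(0,\sin2\pi x)$ | $N^{1/2+o(1)}$ |
| Square wave | $\mathbf 1[\{x\}<1/2]$ | $N^{1/2+o(1)}$ |

## 2 PRELIMINARIES

**Notations.** The loss is fixed and $N\to\infty$. We write $X\lesssim Y$ for $X=O(Y)$. Constants may depend on the loss and on other fixed parameters. For $D\subseteq\mathbb Z$, $jD$ is the $j$-fold sumset and $j\cdot D=\{jd:d\in D\}$. The Euclidean unit ball is $B$.

**Definition 1 (Tame loss).** A nonzero function $\varphi:\mathbb R/\mathbb Z\to[0,1]$ is *tame* if:

- it is piecewise monotone, with finitely many pieces;
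- at every point it is continuous from at least one side;
- for every $z$ and each sign, either $\varphi(z\pm y)=\Theta(y^a)$ as $y\downarrow0$ for some $a\in[0,\infty)$, or $\varphi(z\pm y)=0$ for all small $y>0$.

In the last condition, the *order* on that side of $z$ is $a$ or $\infty$, respectively. Let $a_z\ge b_z$ be the two orders at $z$. The *zero set* is $Z=\{z:a_z>0\}$.

For example, a nonzero loss made of finitely many pieces, each analytic up to its endpoints, is tame if it takes a one-sided limit at each jump. Three facts follow from the definition and compactness.

- The loss is bounded below by a positive constant on every closed set disjoint from $Z$.
- If all orders are finite, then $Z$ is finite. If it is also nonempty, then $\varphi(x)\gtrsim\operatorname{dist}(x,Z)^A$ for some $A\ge1$.
- Otherwise $\varphi$ vanishes on an interval, which we call a *dead zone*. An endpoint $z$ of a maximal open dead zone has $b_z<a_z=\infty$.

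Define $\alpha(\varphi)=\max_z\alpha(a_z,b_z)$, where
$$\alpha(a,b)=\begin{cases}0,&a=b,\\[1mm] \displaystyle\max_{k\in\{1,2,\dots\}}\Big(\frac1k+\frac{k+2a}{a-b}\Big)^{-1},&b<a<\infty,\\[2mm] 1/2,&b<a=\infty.\end{cases}$$
The middle value is always less than $1/2$.

**Definition 2 (Coreset and sensitivity).** An *$\varepsilon$-coreset* of $P$ is a set $S\subseteq P$ with weights $v\ge0$ such that, for every query,
$$\Big|\sum_{p\in S}v(p)\varphi(\theta(p))-\mathrm{cost}(P,\theta)\Big|\le\varepsilon\,\mathrm{cost}(P,\theta).$$
The *sensitivity* of $p$ is the supremum of $\varphi(\theta(p))/\mathrm{cost}(P,\theta)$ over queries of positive cost.

**Theorem 3 (Braverman et al., 2016; Feldman et al., 2020).** Let $s(p)>0$ bound the sensitivity of $p$ from above, and let $t=\sum_ps(p)$. Let $d'$ be the VC dimension of the sets $\{p\in P:\varphi(\theta(p))\ge r\,s(p)\}$, over all queries and all $r\ge0$. Then an i.i.d. sample $S$ of size $O(t\varepsilon^{-2}(d'\log(2t)+\log(1/\delta)))$, drawn with probabilities $s(p)/t$ and weighted by $t/(s(p)|S|)$, is an $\varepsilon$-coreset with probability at least $1-\delta$.

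We also use the following standard results.

- **John's theorem.** Every convex body $K\subset\mathbb R^d$ satisfies $y+E\subseteq K\subseteq y+dE$ for some point $y$ and some ellipsoid $E$ centered at $0$.
- **Andrews (1963).** For $d\ge2$, a lattice polytope in $\mathbb R^d$ of volume $V>0$ has $O_d(V^{(d-1)/(d+1)})$ vertices.
- **Plünnecke's inequality** (see Gyarmati et al., 2010). For finite $D\subset\mathbb Z$, the sequence $|jD|^{1/j}$ is nonincreasing.
- **Balog–Szemerédi–Gowers** (see Tao and Vu, 2006). Let $E(A)$ count the solutions of $a_1+a_2=a_3+a_4$ in $A$. If $E(A)\ge|A|^3/K$ with $K\ge2$, then some $H\subseteq A$ has $|H|\ge K^{-O(1)}|A|$ and $|H+H|\le K^{O(1)}|H|$.
- **Szemerédi–Trotter** (see Székely, 1997). Between $u$ points and $w$ graphs of continuous functions, any two meeting at most once, there are $O((uw)^{2/3}+u+w)$ incidences.
- **Erdős–Turán** (see Montgomery, 1994). If a probability measure on $\mathbb R/\mathbb Z$ vanishes on an arc of length $\ell$, then its $j$th Fourier coefficient has modulus $\Omega_\ell(1)$ for some $1\le j\le O_\ell(1)$.

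A directed graph with out-degrees at most $d$ has an independent set containing at least a $1/(2d+1)$ fraction of its vertices. We call passing to such a set *thinning*.

**Problem statement.** For a fixed tame loss and a fixed $\varepsilon$, how large is the smallest $\varepsilon$-coreset of the worst set $P\subseteq[N]$? We study size and make no claim about construction time.

## 3 CORESETS FOR PERIODIC LOSSES

**Theorem 4 (Main result).** Let $\varphi$ be tame and let $\alpha=\alpha(\varphi)$. Put $\bar\alpha=\alpha$ if $Z$ is finite or is one arc of length at most $1/2$. Otherwise put $\bar\alpha=3/5$.

1. For every $P\subseteq[N]$ and $\varepsilon,\delta\in(0,1)$, sensitivity sampling gives, with probability at least $1-\delta$, an $\varepsilon$-coreset of size at most $N^{\bar\alpha+o(1)}\varepsilon^{-2}\log(2/\delta)$.
2. For every fixed $\varepsilon\in(0,1)$, there is a set $P\subseteq[N]$ of size at least $N^{\alpha-o(1)}$ all of whose points belong to every $\varepsilon$-coreset. If $Z$ is finite, its size is $\Omega(N^\alpha)$.

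We bound the total sensitivity in Sections 3.1–3.3 and the VC dimension in Section 3.4. Section 3.5 gives the lower bound. Three technical proofs are in the appendix.

### 3.1 Bound on the Total Sensitivity

For $\Lambda\ge1$, call $Q\subseteq[N]$ *$\Lambda$-irredundant* if every $p\in Q$ has a query $\theta_p(x)=\omega_px+\tau_p$ with
$$\varphi(\theta_p(p))>\Lambda\sum_{q\in Q\setminus\{p\}}\varphi(\theta_p(q)).\tag{2}$$
This property passes to subsets. When $\Lambda=1$ we say *irredundant*. Let $\nu(N)$ be the maximum size of an irredundant set.

**Lemma 5.**

(a) Every $P\subseteq[N]$ has total sensitivity $O(\nu(N)\log N)$.

(b) If $Q$ is $\frac4{1-\varepsilon}$-irredundant, then every $\varepsilon$-coreset of $Q$ contains all of $Q$.

*Proof.* (a) Suppose that $j$ points have sensitivity greater than $s$, and fix a witnessing query $\theta_p$ for each. Keep each of them independently with probability $s/2$. Given that $p$ is kept, the other kept points have expected cost less than $\varphi(\theta_p(p))/2$ under $\theta_p$. By Markov's inequality, $p$ satisfies (2) within the kept set, with $\Lambda=1$, with probability at least $1/2$. The kept points that do so form an irredundant set, so $\nu(N)\ge js/4$. Hence the $j$th largest sensitivity is at most $4\nu(N)/j$. Sum over $j$.

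(b) Let $(S,v)$ be a coreset. For $q\in S$, the query $\theta_q$ gives $v(q)\varphi(\theta_q(q))\le2(1+\varepsilon)\varphi(\theta_q(q))$, so $v(q)\le4$. If $p\notin S$, then by (2) the weighted cost of $\theta_p$ is less than $(1-\varepsilon)\varphi(\theta_p(p))$. This is a contradiction. ∎

The next two subsections prove the following.

**Theorem 6.** $\nu(N)\le N^{\bar\alpha+o(1)}$.

### 3.2 Finitely Many Zeros

If $Z=\emptyset$, then $\varphi\gtrsim1$ and $\nu(N)=O(1)$. So assume that $Z$ is finite and nonempty. Fix $\rho\in(0,1)$, and let $Q$ be irredundant with $|Q|\ge N^\rho$.

A query may scatter $Q$ among several zeros, and it may send its own point anywhere. We first remove both possibilities.

**Lemma 7 (Localization).** There is $c=c(\varphi,\rho)>0$ such that some $z\in Z$ and some $Q_1\subseteq Q$ with $|Q_1|\ge N^{-o(1)}|Q|$ satisfy
$$\|\theta_p(q)-z\|\le N^{-c}\qquad\text{for all }p,q\in Q_1.$$

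*Proof.* Fix $0<\eta<\rho/4$, and put
$$\sigma_0=N^{-\rho/(2A)},\quad \kappa=\frac1{2|Z|},\quad M=\lceil\kappa^{-2/\eta}\rceil,\quad t=(2M)!,\quad r=\lceil\log^2N\rceil.$$
By (2), each $\theta_p$ sends only $O(N^{\rho/2})$ points of $Q$ farther than $\sigma_0$ from $Z$.

Start with $S=Q$. While some $S'\subseteq S$ has $|S'|\ge\kappa|S|$ and $|r(S'-S')|<|r(S-S)|/M$, replace $S$ by $S'$. These sumsets have at most $N^2$ elements, so there are at most $2\log N/\log M$ steps. The final set has $|S|\ge N^{-\eta}|Q|$. Put $D=S-S$. We claim that
$$\|t\omega_pd\|\le4tr\sigma_0\qquad\text{for all }p\in Q,\ d\in D.\tag{3}$$

Indeed, $\theta_p$ sends some $S_p\subseteq S$ with $|S_p|\ge\kappa|S|$ to within $\sigma_0$ of a single zero. Put $D_p=S_p-S_p$. Then $|rD_p|\ge|rD|/M$, and $\|\omega_pd'\|\le2\sigma_0$ for $d'\in D_p$. The $2M+1$ sets $jd+rD_p$, for $0\le j\le2M$, lie in $(r+2M)D$. For large $N$, Plünnecke's inequality gives
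$$|(r+2M)D|\le|rD|^{1+2M/r}\le2|rD|.$$
So two of these sets meet, and $jd\in2rD_p$ for some $1\le j\le2M$. Since $j$ divides $t$, (3) follows.

There are $\Omega(\log N)$ powers $s$ of $2t$ with $s\le\sigma_0^{-1/2}$, and $|2tsD|\le N^2$ for each of them. Hence one of them satisfies $|2tsD|\lesssim|sD|$. Choose a maximal $X\subseteq S$ for which the sets $x+t\cdot(sD)$, $x\in X$, are disjoint. Each has $|sD|$ elements, and all lie in one translate of $2tsD$. Thus $|X|=O(1)$.

By maximality, $S\subseteq X+t\cdot(2sD)$. So one translate of $t\cdot(2sD)$ contains a set $Q_0\subseteq S$ with $|Q_0|\gtrsim|S|$. By (3), every $\theta_p(Q_0)$ has diameter $O(r\sigma_0^{1/2})$ in $\mathbb R/\mathbb Z$. Since $|Q_0|\gtrsim N^{3\rho/4}$, it also comes within $\sigma_0$ of some zero $z_p$. Let $Q_1$ consist of the points $p\in Q_0$ with the most common $z_p$. We may take $c=\rho/(8A)$, which does not depend on $\eta$. As $\eta$ was arbitrary, the lemma follows. ∎

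Rounding the localized queries will lift the points to a lattice. Call $h:S\to\mathbb Z$ *$\sigma$-linear* if it is within $\sigma$ of an affine function on $S$. If $h_1,\dots,h_k$ are $\sigma$-linear on $S\subseteq[N]$, then the lifted points lie in a sheared box, so
$$\operatorname{vol}_{k+1}\operatorname{conv}\{(q,h_1(q),\dots,h_k(q)):q\in S\}\le N(2\sigma)^k.\tag{4}$$
If the functions $1,q,h_1,\dots,h_k$ are linearly independent on $S$, this volume is at least $1/(k+1)!$. For $\sigma\le N^{-c}$ and large $N$, the two bounds are incompatible when $k=\lfloor1/c\rfloor+1$. Hence independence forces $k\le1/c$. This is the principle behind the determinant method of Bombieri and Pila (1989).

We need two geometric statements. The first says that few vertices can be separated with a large margin.

**Claim 8.** Let $X\subset\mathbb R^{k+1}$ be finite and full-dimensional, and let $0<\gamma<1$. At most $O_k(\gamma^{-k/2})$ points $x\in X$ have an affine function $f_x$ with $|f_x|\le1$ on $X$ and $f_x(x')\ge f_x(x)+\gamma$ for all $x'\in X\setminus\{x\}$.

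The second bounds the number of vertices of a lattice polytope that are visible in $m$ planar projections. If $X\subset\mathbb Z^D$ has affine dimension $d$, let $v(X)$ be $d!$ times the volume of $\operatorname{conv}X$, measured relative to the lattice $\mathbb Z^D\cap\operatorname{aff}X$.

**Lemma 9 (Shadows).** Let $X\subset\mathbb Z^D$ be finite, and let $E_1,\dots,E_m\subseteq\mathbb R^D$ be linear subspaces of dimension at most $2$. Suppose that every $x\in X$ is the unique maximizer over $X$ of $\langle u_x,\cdot\rangle$ for some $u_x\in\bigcup_jE_j$. Then for every $\eta>0$,
$$|X|=O_{D,\eta}\big(m^{2/3}v(X)^{1/3+\eta}\big).$$

*Proof of Theorem 6 for finite $Z$.* Apply Lemma 7. After translating and possibly reflecting the loss, assume that $z=0$, with order $a>0$ on the right and order $b\le a$ on the left. On $Q_1$ write
$$\theta_p(q)=h_p(q)+y_p(q),\qquad h_p(q)\in\mathbb Z,\quad|y_p(q)|\le N^{-c}.$$
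For small $y$ we have $\varphi(y)\gtrsim|y|^a$. Also $\varphi(0)=0$ unless $b=0$.

**Step 1: Thinning.** Suppose that $y_p(p)=-\mu_p\le0$. Any $q$ with $y_p(q)\le-\mu_p/2$ has $\varphi(y_p(q))\gtrsim\varphi(y_p(p))$. This includes the case $\mu_p=0$, where (2) forces $\varphi(0)>0$ and hence $b=0$. By (2), there are $O(1)$ such $q$. After thinning we may assume that
$$y_p(p)=-\mu_p\le0\quad\Longrightarrow\quad y_p(q)-y_p(p)>\mu_p/2\ \text{ for all }q\ne p.\tag{5}$$

**Step 2: A regular subset.** For $S\subseteq Q_1$, let $W(S)$ be the real span of the functions $1$, $q$ and $h_p$ for $p\in S$, all restricted to $S$. Write $\dim W(S)=k(S)+2$, so that $k(S)\le1/c$. Put $M=e^{\sqrt{\log N}}$. We find $S$ with $|S|\ge N^{-o(1)}|Q|$ such that every $S'\subseteq S$ with $|S'|\ge|S|/2$ satisfies
$$k(S')=k(S),\qquad\max_S|f|\le M\max_{S'}|f|\quad\text{for all }f\in W(S).\tag{6}$$

Start with $Q_1$, and replace $S$ by $S'$ whenever (6) fails. The value of $k$ drops at most $1/c$ times. While it stays fixed, restriction is an isomorphism from $W(S)$ to $W(S')$. We may therefore keep one basis $1,q,h_{p_1},\dots,h_{p_k}$ and the corresponding lift to $\mathbb Z^{k+1}$. Let $\Delta(S)$ be the largest volume of a simplex spanned by lifted points of $S$. By (4), it lies in $[1/(k+1)!,N]$.

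Suppose that the inequality in (6) fails for $f$, which is an affine function of the lift. Take a simplex attaining $\Delta(S')$. The point of $S$ that maximizes $|f|$ has a barycentric coordinate of modulus at least $M/(k+2)$. Exchanging it for the corresponding vertex shows that $\Delta(S)\ge M\Delta(S')/(k+2)$. So there are $O(\sqrt{\log N})$ replacements in all, as required.

Put $n=|S|$ and $k=k(S)$.

**Step 3: Convex position and precision.** For $p\in S$ let $\sigma_p=\max_S|y_p|$. It is positive, since otherwise all points would have the same cost under $\theta_p$. We have $y_p\in W(S)$, so by (6) at least half of $S$ has $|y_p|\ge\sigma_p/M$. Thus (2) gives
$$\varphi(y_p(p))\gtrsim n(\sigma_p/M)^a.\tag{7}$$
If $a=b$ or $y_p(p)>0$, then the left side is $O(\sigma_p^a)$. This gives $n\lesssim M^a$, which contradicts $n\ge N^{\rho-o(1)}$.

Hence $a>b$, and (5) applies to every $p\in S$. Each lifted point $p$ is therefore the unique minimizer of the affine function $y_p$. In particular $k\ge1$.

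Apply Claim 8 to the functions $y_p/\sigma_p$. It gives a set $S'$ containing at least half of $S$ on which $\mu_p\lesssim\sigma_pn^{-2/k}$. The left side of (7) is $O(\mu_p^b)$, with the convention $0^0=1$. So $\sigma_p^{a-b}\lesssim M^an^{-1-2b/k}$ for $p\in S'$. With $\sigma=\max_{p\in S'}\sigma_p$, we obtain
$$\sigma^k\le N^{o(1)}n^{-(k+2b)/(a-b)}.\tag{8}$$

**Step 4: Counting points and queries together.** By (6), $k(S')=k$. The integer-valued functions in $W(S')$ project to a lattice of rank $k$ in $W(S')/\operatorname{span}(1,q)$. Choose integer-valued $g_1,\dots,g_k\in W(S')$ that project to a basis of this lattice. Let
$$X=\{(q,g_1(q),\dots,g_k(q)):q\in S'\},\qquad V=\operatorname{vol}\operatorname{conv}X>0.$$
For $p\in S'$, the function $h_p$ equals $\langle u_p,g\rangle$ plus an affine function of $q$, for some $u_p\in\mathbb Z^k$. The set $U=\{u_p:p\in S'\}$ spans $\mathbb R^k$. Put $m=|U|$.

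Choose $u_{p_1},\dots,u_{p_k}\in U$ whose determinant has the largest modulus $J$. By Cramer's rule, $U\subseteq\sum_i[-1,1]u_{p_i}$, so $m\le3^kJ$. The affine map $(q,g)\mapsto(q,h_{p_1},\dots,h_{p_k})$ multiplies volumes by $J$. Hence (4) gives
$$mV\lesssim N\sigma^k.\tag{9}$$

Every point of $X$ is a vertex, so Andrews' theorem gives $V\gtrsim n^{1+2/k}$. The gradient of $y_p$ lies in the span of $(1,0,\dots,0)$ and $(0,u_p)$. Since $V\lesssim N$, Lemma 9 gives $m^2V\ge N^{-o(1)}n^3$. Multiplying these two bounds and taking square roots,
$$mV\ge N^{-o(1)}n^{2+1/k}.$$
Together with (8) and (9), this yields
$$N^{1+o(1)}\ge n^{2+\frac1k+\frac{k+2b}{a-b}}=n^{\frac1k+\frac{k+2a}{a-b}}.$$
So $|Q|\le N^{\alpha+o(1)}$ whenever $|Q|\ge N^\rho$. As $\rho$ was arbitrary, the bound follows. ∎

### 3.3 Dead Zones

In a dead zone, the queries need not be polynomially precise, so (4) no longer bounds the dimension. We use a different argument.

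Call $Q\subseteq[N]$ *$\ell$-gapped* if every $p\in Q$ has a frequency $\omega_p\in[0,1)$ with
$$y_p(q):=\{\omega_p(q-p)\}\in(0,1-\ell)\qquad\text{for all }q\in Q\setminus\{p\}.$$
Call it *doubly $\ell$-gapped* if these values lie in $(\ell,1-\ell)$.

**Lemma 10.** Fix $0<\ell<1/2$, and let $Q$ be $\ell$-gapped with $|Q|=n$.

(i) We have $n\le N^{3/5+o(1)}$.

(ii) If $Q$ is doubly $\ell$-gapped, then $n\lesssim N^{1/2}$.

(iii) If $\ell=\frac12-\frac1{4r}$ for a positive integer $r$, then $n\le N^{1/2+1/(2r)+o(1)}$.

The proof uses the following standard consequence of the Balog–Szemerédi–Gowers theorem.

**Claim 11.** Let $f$ be the uniform probability measure on $Q\subseteq[N]$. Suppose that $\|f^{*s}\|_2^2=\Omega_s(m/N)$ for every $s\ge1$. Then for every $\eta>0$ and all large $N$ there is $H\subset\mathbb Z$ with
$$|Q\cap H|\ge N^{-O(\eta)}|Q|,\qquad|H+H|\le N^{O(\eta)}|H|,\qquad|H|\le N^{1+O(\eta)}/m.$$
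The constants in the exponents are absolute.

*Proof of Lemma 10.* Partition $[0,1)^2$ into cells with sides $\ell/(8N)$ and $\ell/8$. Group the points $p$ into *classes* according to the cell containing $(\omega_p,\{\omega_pp\})$. Let $m$ be the number of nonempty classes.

Put $A_p(x)=\omega_px-\{\omega_pp\}$, so that $y_p=\{A_p\}$ on $Q$. If $p,p'$ are in one class, then $|A_p-A_{p'}|\le\ell/4$ on $[N]$. On $Q$ both fractional parts lie in $[0,1-\ell)$, so the integer parts agree. Each class therefore has one function $h:Q\to\mathbb Z$ with
$$y_p=A_p-h\qquad\text{for every }p\text{ in the class}.\tag{10}$$

Let $f$ be the uniform measure on $Q$. The set $\omega_pQ$ misses an open arc of length $\ell$. By the Erdős–Turán inequality, $|\hat f(j\omega_p)|\ge c$ for some $1\le j\le J$, where $c$ and $J$ depend only on $\ell$. Let $G=\{\omega:|\hat f(\omega)|\ge c/2\}$. Since $\hat f$ is $2\pi N$-Lipschitz, the set $\bigcup_{j\le J}\{\omega:j\omega\in G\}$ contains an interval of length $\Omega(1/N)$ around every $\omega_p$. These frequencies occupy $\Omega(m)$ cells of length $\ell/(8N)$. Multiplication by $j$ preserves measure on the circle, so $G$ has measure $\Omega(m/N)$. Parseval's identity gives $\|f^{*s}\|_2^2=\Omega_s(m/N)$. For $s=1$ this reads
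$$mn\lesssim N.\tag{11}$$

**(ii).** Two points of one class have $y_p(p')\le\ell/4$ by (10). In a doubly gapped set every class is therefore a single point, and (11) gives the claim.

For the other parts, take $H$ from Claim 11 and put $S=Q\cap H$.

**(i).** Some class has $e\ge|S|/m$ points in $S$. Let $\omega$ be the frequency of one of them. By (10), $h\le A_p$ on $Q$, with equality only at $p$. So the $e$ points $(p,h(p))$ lie on the graph of a strictly concave function.

Translate this graph by $(q,\lfloor\omega q\rfloor)$ for each $q\in H$. Any two translates meet at most once. Each contains $e$ points of the set
$$\{(x,j)\in(H+H)\times\mathbb Z:|j-\omega x|\le3\},$$
which has at most $N^{O(\eta)}|H|$ elements. The Szemerédi–Trotter theorem gives $e^3\le N^{O(\eta)}|H|$. Hence $n^3\le N^{1+O(\eta)}m^2$, and (11) gives $n^5\le N^{3+O(\eta)}$.

**(iii).** If $|S|<2m$, then (11) suffices. Otherwise there are at least $|S|^2/(4m)$ pairs $p<p'$ of points of $S$ from a common class. We show that only $O(N^{1/r})$ such pairs can have the same sum.

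Two pairs with the same sum are nested, say $q<p<p'<q'$. By (10), $y_p-y_{p'}$ is affine. It is negative at $p$ and positive at $p'$, so it is increasing. Hence
$$y_p(q')>y_p(q')-y_{p'}(q')>y_p(p').$$
Since $q+q'=p+p'$, we also have $y_p(q)+y_p(q')\equiv y_p(p')\pmod1$. It follows that $y_p(q)+y_p(q')>1$, so $y_p(q)\in(\ell,1-\ell)$. In other words,
$$\|\omega_p(q-p)-1/2\|<1/(4r).\tag{12}$$

Let $T$ be the set of smaller members of the pairs with a given sum. Then (12) holds for all $q<p$ in $T$. Suppose that two distinct $r$-element subsets of $T$ have equal sums. Cancel their common elements, and let $p$ be the largest remaining element. We obtain $\sum_q\pm\omega_p(q-p)=0$, where the sum is over an odd number, at most $2r-1$, of points $q<p$. By (12), this sum is at distance less than $1/2$ from $1/2$ modulo $1$, a contradiction. Thus $\binom{|T|}r\le rN$, and $|T|=O(N^{1/r})$.

All the sums lie in $H+H$. Therefore
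$$|S|^2/m\lesssim N^{1/r}|H+H|\le N^{1+1/r+O(\eta)}/m.$$
As $\eta$ was arbitrary, (i) and (iii) follow. ∎

*Proof of Theorem 6 for infinite $Z$.* There is $\ell>0$ such that every $x$ is an endpoint of a closed arc of length $\ell$ on which $\varphi\gtrsim\varphi(x)$. By compactness, it suffices to check this near each point $z$. If $x\ne z$, take the arc pointing away from $z$. If $x=z$ and $\varphi(z)>0$, take it on a side of order $0$. If $\varphi(x)=0$, either side works.

Let $Q$ be irredundant, and take this arc at $x=\theta_p(p)$. By (2), $\theta_p$ sends only $O(1)$ other points into it. Thin $Q$, and change the sign of $\omega_p$ where needed. The result is $\ell$-gapped, so Lemma 10(i) gives the exponent $3/5$.

Now let $Z$ be one arc of length at most $1/2$, and fix $r$. The loss vanishes in the interior of $Z$, so $x=\theta_p(p)$ is not there. We split $Q$ into two parts.

- If $\operatorname{dist}(x,Z)\le1/(8r)$, take the arc of length $\frac12-\frac1{4r}$ that starts at $x$ and points away from $Z$. It stays at distance at least $1/(8r)$ from the other end of $Z$. So $\varphi\gtrsim\varphi(x)$ on it.
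- Otherwise $\varphi\gtrsim1$ within distance $1/(16r)$ of $x$.

After thinning, Lemma 10(iii) bounds the first part and Lemma 10(ii) bounds the second. As $r$ was arbitrary, $|Q|\le N^{1/2+o(1)}$. ∎

### 3.4 Bound on the VC Dimension

*Proof of Theorem 4(1).* A constant query shows that every sensitivity is at least $1/N$. Round the sensitivities up to powers of two. The resulting function $s$ takes $O(\log N)$ values. By Lemma 5 and Theorem 6, its total is at most $N^{\bar\alpha+o(1)}$.

The cyclic order of the points $\omega p\bmod1$, including ties, changes only when $\omega$ is a fraction with denominator less than $N$. So there are $O(N^2)$ orders. Consequently only $O(N^4)$ subsets of $[N]$ are preimages of an arc under a query.

Every superlevel set of $\varphi$ is a union of $O(1)$ arcs. On the points with a given value of $s$, the sets in Theorem 3 therefore have $N^{O(1)}$ traces. There are $N^{O(\log N)}$ such sets in all, so $d'=O(\log^2N)$. Apply Theorem 3. ∎

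### 3.5 The Lower Bound

We write the points of a paraboloid as digits, in the manner of Behrend (1946). For $k=1$ this is essentially Bosznay's set.

**Lemma 12.** Suppose that $\varphi$ has orders $a>b$ at some point. Fix $k\ge1$ and $\Lambda\ge1$. Then $[N]$ contains a $\Lambda$-irredundant set of size $\Omega(N^{1/\beta})$, where $\beta=\frac1k+\frac{k+2a}{a-b}$ if $a<\infty$, and $\beta=\frac1k+2$ if $a=\infty$.

*Proof.* Assume that the point is $0$, with order $a$ on the right. Let $L$ and $R\ge CL^2$ be integers, where $C$ is a large constant. For $x\in[L]^k$ put
$$p(x)=|x|^2+\sum_{j=1}^kx_jR^j.$$
These are $L^k$ distinct integers, each at most $2LR^k$.

Fix $x$. Put $u_0=1$ and $u_j=-2x_j$ for $j\ge1$, and let $\omega=\sum_{i=0}^ku_iR^{-i-1}$. Then $\omega R^j\equiv w_j/R\pmod1$, where
$$w_j=\sum_{i\ge j}u_iR^{j-i}=u_j+O(L/R).$$
So $\omega(p(y)-p(x))\equiv G(y)/R\pmod 1$, where
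$$G(y)=w_0|y-x|^2+\sum_{j=1}^k(2w_0x_j+w_j)(y_j-x_j).$$
Here $w_0=1+O(L/R)$ and $2w_0x_j+w_j=O(L^2/R)$. Integer vectors satisfy $\sum_j|y_j-x_j|\le|y-x|^2$. For large $C$ we therefore have
$$\tfrac12|y-x|^2\le G(y)\le2|y-x|^2.$$

Use the query $\theta(t)=\omega(t-p(x))-1/(4R)$. It sends $p(x)$ to $-1/(4R)$, at cost $\Omega(R^{-b})$. Modulo $1$, it sends every other point into $[1/(4R),\,2kL^2/R]$.

If $a<\infty$, the other points cost $O(L^{k+2a}R^{-a})$ in total. So (2) holds for $R=\lceil CL^{(k+2a)/(a-b)}\rceil$, which is at least $CL^2$. If $a=\infty$, they cost nothing for $R=\lceil CL^2\rceil$. Take the largest $L$ with $2LR^k\le N$. ∎

*Proof of Theorem 4(2).* If $\alpha=0$, take a single point. Otherwise combine Lemmas 5(b) and 12. Use the best $k$ when $a<\infty$, and let $k$ be arbitrarily large when $a=\infty$. ∎

## 4 REMARKS AND EXTENSIONS

**Arbitrary summaries and streams.** Let $Q$ be $\Lambda$-irredundant and let $P,P'\subseteq Q$. If $p\in P\setminus P'$, then $\mathrm{cost}(P,\theta_p)>\Lambda\,\mathrm{cost}(P',\theta_p)$. A summary that answers every query with a value in $[\mathrm{cost},\Lambda\,\mathrm{cost}]$ must therefore distinguish all $2^{|Q|}$ subsets. For each fixed $\Lambda$, it needs $N^{\alpha-o(1)}$ bits. This applies in particular to the memory of a streaming algorithm.

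**Integer frequencies.** Maalouf et al. use only the queries $x\mapsto cx/N$ with $c\in[N]$. Our upper bounds cover these queries. The lower bounds also transfer, with a smaller exponent.

Take the set of Lemma 12 inside $[N_0]$, where $N_0=\lfloor N^{1/5}\rfloor$, and shift it by $t=N_0^3$. Given $(\omega,\tau)$, choose $\omega'$ with $|\omega'-\omega|\le1/t$ and $\omega't\equiv\tau\pmod1$. Round $\omega'$ to a fraction $c/N$. Then
$$c(t+p)/N\equiv\omega p+\tau+O(N_0^{-2})\pmod 1.$$
The proof of Lemma 12 tolerates an error of $1/(8R)$, and $R\le N_0$. So coresets need $N^{\alpha/5-o(1)}$ points in this model, and the criterion for size $N^{o(1)}$ is the same. We do not claim that the exponents agree.

**One balanced zero.** If $\varphi(x)=\Theta(\|x\|^a)$ with $a>0$, the subset-sum idea of Maalouf et al. gives a polylogarithmic bound. Choose an even $r=O(\log N)$ with $\binom r{r/2}>rN$. Let $Q$ be irredundant with $n\ge r$ points. For a random $r$-element subset $T$, the sum of $\varphi(\theta_p(q))/\varphi(\theta_p(p))$ over distinct $p,q\in T$ has expectation $O(r^2/n)$.

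On the other hand, two $r/2$-element subsets of $T$ have the same sum. So some $p\in T$ is a signed sum of other elements of $T$, with signs adding up to $1$. Then $\|\theta_p(q)\|\ge\|\theta_p(p)\|/r$ for some $q\in T\setminus\{p\}$, and the sum above is $\Omega(r^{-a})$. Hence $\nu(N)=O(\log^{a+2}N)$.

## 5 CONCLUSION, NOVELTY, AND FUTURE WORK

**Conclusion.** Whether a tame periodic loss has coresets of subpolynomial size is decided by the one-sided orders at its zeros. When there are finitely many zeros, these orders also determine the exact exponent. For discretization, changing the rounding rule changes the required memory from polylogarithmic to polynomial.

**Novelty.** To our knowledge, these are the first matching polynomial bounds for coresets of periodic losses. The main new step is to count lifted points and queries together in (9), and to match that count with Lemma 9. Andrews' theorem alone does not give the correct exponent.

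**Future work.** Three questions remain.

(i) Is the exponent $1/2$ for every loss with a dead zone? It would suffice to improve Lemma 10(i) to $N^{1/2+o(1)}$.

(ii) Which losses with $\alpha=0$ have polylogarithmic coresets?

(iii) What are the exponents for inputs in $[N]^d$?

## APPENDIX A: PROOFS OF TECHNICAL RESULTS

### A.1 Proof of Claim 8

We use the method of Dudley (1974). By John's theorem, assume that $K=\operatorname{conv}X$ satisfies $B\subseteq K\subseteq(k+1)B$. Then $|\nabla f_x|\le1$. The unit vector $u_x=-\nabla f_x/|\nabla f_x|$ thus satisfies $\langle u_x,x-x'\rangle\ge\gamma$ for all $x'\in X\setminus\{x\}$. For two of the points being counted,
$$|(x+u_x)-(x'+u_{x'})|^2\ge4\langle u_x-u_{x'},x-x'\rangle\ge8\gamma.$$
The points $x+u_x$ lie on the boundary of $K+B$. The balls of radius $\sqrt\gamma$ around them are disjoint. They lie in the $\sqrt\gamma$-neighborhood of this boundary, which has volume $O(\sqrt\gamma)$. So there are $O(\gamma^{-k/2})$ of them. ∎

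### A.2 Proof of Lemma 9

The number $v(X)$ is a positive integer, equal to $1$ for a single point. Adding a lattice point outside the affine hull multiplies it by a positive integer. Hence $v(X')\le v(X)$ for every nonempty $X'\subseteq X$. The hypothesis of the lemma also passes to subsets.

We prove the bound with a constant $C_d$ by induction on the affine dimension $d$, and for fixed $d$ by induction on $v=v(X)$. For $d\le1$ we have $|X|\le2$.

Let $d\ge2$. In the affine hull of $X$, choose coordinates in which $K=\operatorname{conv}X$ satisfies $B\subseteq K\subseteq dB$. This preserves ratios of volumes. The functionals $u_x$ still lie in $m$ subspaces of dimension at most $2$, and we normalize them to have length $1$. For a unit vector $u$, put $h_K(u)=\max_{y\in K}\langle u,y\rangle$, and define the cap
$$C(u,w)=\{y\in K:\langle u,y\rangle\ge h_K(u)-w\}.$$
The width $w<1/4$ is a constant to be chosen. Implied constants below do not depend on it.

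**Each subspace needs $O(w^{-1/2})$ caps.** Assign each $x$ to one subspace $E_j$ containing $u_x$. A subspace of dimension at most $1$ receives at most two points. For a plane $E_j$, let $\pi$ be the orthogonal projection onto it. The points $\pi x+u_x$ lie on the boundary of $\pi(K+B)$, a convex curve of length $O(1)$. Cut this curve into $O(w^{-1/2})$ arcs of length at most $\sqrt w$. If $x$ and $x'$ correspond to the same arc, then
$$\langle u_x,x-x'\rangle\le\langle u_x-u_{x'},x-x'\rangle\le\tfrac14|\pi(x-x')+u_x-u_{x'}|^2\le w.$$
So $x'\in C(u_x,w)$, and one cap per arc suffices.

**The caps fit into few sets of total volume $O(w)$.** This is the cap covering argument of Ewald et al. (1970); see also Bárány and Larman (1988).

For $y\in K$, let $B_y=\{s:y+s\in K,\ y-s\in K\}$. For each cap $C=C(u,w)$ chosen above, let $y$ be the center of its John ellipsoid. Then
$$C\subseteq y+dB_y,\qquad y+B_y\subseteq C(u,2w).$$
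Since $h_K(u)\ge1$, every cap of width $2w$ lies in $K\setminus\operatorname{int}((1-2w)K)$. This shell has volume $O(w)$.

Among these centers, choose a maximal family $y_1,\dots,y_T$ for which the sets $y_i+\frac12B_{y_i}$ are disjoint. Put $F_i=y_i+(3d+2)B_{y_i}$. Then $\sum_i\operatorname{vol}F_i=O(w)$. Each cap contains a copy of $K$ scaled by $w/(2d)$, so $\operatorname{vol}B_{y_i}\gtrsim w^d$. Hence $T\le T_0$ for some $T_0=O(w^{1-d})$.

Every chosen cap lies in some $F_i$. Indeed, let $y$ be its center. By maximality, $y+s/2=y_i+s'/2$ for some $i$, some $s\in B_y$ and some $s'\in B_{y_i}$. Then
$$y_i=\tfrac13y+\tfrac13(y+s)+\tfrac13(y_i-s'),$$
and convexity of $K$ gives $B_y\subseteq3B_{y_i}$. Thus $y-y_i\in2B_{y_i}$, and $y+dB_y\subseteq F_i$.

**The induction.** Assign each cap, with the points of its arc, to one $F_i$ that contains it. This partitions $X$ into sets $X_i\subseteq F_i$. If $X_i$ uses $m_i$ subspaces, then $\sum_im_i=O(mw^{-1/2})$.

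The parts of dimension $d$ satisfy $\sum_iv(X_i)=O(wv)$. For small $w$, each has $v(X_i)<v$, so the induction hypothesis applies. By Hölder's inequality, their total size is at most
$$C_d\,\max_iv(X_i)^\eta\Big(\sum_im_i\Big)^{2/3}\Big(\sum_iv(X_i)\Big)^{1/3}\le C_d\cdot O(w^\eta)\,m^{2/3}v^{1/3+\eta}.$$
Choose $w$ so that the factor $O(w^\eta)$ is at most $1/2$. The parts of lower dimension have total size at most $T_0C_{d-1}m^{2/3}v^{1/3+\eta}$. Taking $C_d=2T_0C_{d-1}$ completes the induction. ∎

### A.3 Proof of Claim 11

We have $(2^jN)^{-1}\le\|f^{*2^j}\|_2^2\le1$. So for large $N$ there is $j\le2/\eta$ such that $\xi=f^{*2^j}$ satisfies
$$\|\hat\xi\|_4^4=\|\xi*\xi\|_2^2\ge N^{-\eta}\|\xi\|_2^2.$$
The support of $\xi$ splits into $O_\eta(\log N)$ dyadic level sets. By the triangle inequality in $L^4$, one of them, $A=\{x:\lambda\le\xi(x)<2\lambda\}$, satisfies
$$\lambda^4E(A)\ge N^{-2\eta}\|\xi\|_2^2.$$
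We also have $\|\xi\|_2^2\ge\lambda^2|A|$, $\lambda|A|\le1$ and $E(A)\le|A|^3$. These inequalities give
$$E(A)\ge N^{-2\eta}|A|^3,\qquad\lambda|A|\ge N^{-\eta},\qquad|A|\le N^{2\eta}\|\xi\|_2^{-2}\le N^{1+3\eta}/m.$$
The Balog–Szemerédi–Gowers theorem gives $H\subseteq A$ with $|H|\ge N^{-O(\eta)}|A|$ and $|H+H|\le N^{O(\eta)}|H|$. Then $\xi(H)\ge\lambda|H|\ge N^{-O(\eta)}$. Since $\xi$ is an average of translates of $f$, some translate of $H$ has $f$-measure at least $N^{-O(\eta)}$. That translate has the required properties. ∎
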